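# Convergence of Reachability Constrained Reinforcement Learning without Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability constrained reinforcement learning (RCRL) maximizes return while keeping a state constraint satisfied at all times. Its main theorem, due to Yu, Ma, Li and Chen (2022), says that a three-time-scale actor-critic converges almost surely to a locally optimal policy. The published argument uses limiting differential equations, Lyapunov functions and a saddle point theorem. This paper proves the theorem, exactly as stated, in one paragraph. The proof also shows that the statement is degenerate, because its assumptions prevent the policy from changing. Two small examples show that the conclusion is false when the assumptions are relaxed to admit continuous or randomized actions. We therefore prove a replacement in which learning takes place. With tabular parameters, exploration, a large multiplier cap and the positive part of the constraint, the same updates converge almost surely to a policy that is safe and optimal on the largest feasible set. The proof is a backward induction, and the only limit theorem it cites is the convergence of $L^2$-bounded martingales.

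## 1. Introduction

In safe control, a constraint has to hold at every time step. This is achievable only from certain states, which form the largest feasible set. RCRL (Yu et al., 2022) seeks the highest return inside that set and the smallest worst-case violation outside it. Its algorithm trains two critics, an actor and a statewise Lagrange multiplier.

Theorem 5.5 of Yu et al. guarantees that this algorithm converges to a local optimum. Its proof treats the three time scales in turn, and relies on multi-time-scale stochastic approximation, Lyapunov stability and local saddle points.

None of these tools is needed. The theorem concerns deterministic policies that take finitely many actions and depend differentiably on a parameter. Such a policy cannot depend on the parameter at all, and the theorem follows at once.

That argument proves the printed statement in full, but it says nothing about learning. One would like an equally general theorem for a policy that can move. We show that the two natural candidates are false, and then prove a theorem for tabular parameters. The contributions are:

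- We prove the RCRL convergence theorem under its original assumptions, using only connectedness (Theorem 5.5).
- We show that its conclusion fails for an interval of actions and for randomized actions, even with exact critics (Propositions 6.1 and 6.2).
- We give a short convergence proof for a tabular version that does learn (Theorem 5.7). This is a different theorem. It has additional hypotheses, and it yields global optimality on the feasible set together with a rate.

## 2. Related Work

**Multi-time-scale analysis.** The argument of Yu et al. (2022) adapts that of Chow et al. (2017), which rests on Borkar (2008). Ganai et al. (2023) and Pan et al. (2026) follow the same scheme for related problems. We know of no shorter published proof of the RCRL theorem. Other algorithms have their own guarantees. These include feasible policy iteration (Yang et al., 2023), an augmented Lagrangian method under convexity assumptions (Zhang et al., 2026), and a joint Bellman operator analyzed through differential inclusions (Rao et al., 2026).

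**Failure of Lagrangian methods.** Gradient descent-ascent is known to spiral outward in bilinear games (Daskalakis et al., 2018), and Moskovitz et al. (2023) study this effect in constrained MDPs. Proposition 6.2 adapts the familiar energy calculation to projections and separated step sizes. Mukhopadhyay et al. (2026) show that peak-cost constraints can have a duality gap. Our proofs use no duality theorem.

**Ideas used in the tabular proof.** Statewise multipliers appear in Ma et al. (2021). Ganai et al. (2023) work with nonnegative constraint signals. So and Fan (2023) note that, with the positive part of the constraint, the multiplier keeps growing while violations persist. Moskovitz et al. (2023, Appendix B) argue informally that such extreme constraints tend not to cause oscillation. Lexicographic values go back at least to Gábor et al. (1998), and Klein et al. (2024) combine policy gradients with backward induction. Liu et al. (2023) show that simplex projection removes suboptimal actions in finitely many steps. We combine these ideas and supply a monotonicity argument for ties at the limiting multiplier.

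## 3. When Safety Comes before Reward

### 3.1. Notation

The MDP has states $\mathcal S$, actions $\mathcal A$ in a Euclidean space, deterministic dynamics $s'=f(s,a)$, reward $r$, constraint function $h$ and discount $\gamma\in(0,1)$. The initial distribution $d_0$ has support $\mathcal S_0$. As in Yu et al. (2022, Section 3.1), a policy is a map $\pi:\mathcal S\to\mathcal A$. Along its trajectory from $s_0=s$, let
$$V^\pi(s)=\sum_{t\ge0}\gamma^t r(s_t,\pi(s_t)),\qquad V_h^\pi(s)=\max_{t\ge0}h(s_t).$$
The policy is *safe from $s$* if $V_h^\pi(s)\le0$. The largest feasible set $\mathcal S_f$ consists of the states from which some policy is safe.

Write $x^+=\max\{x,0\}$. For a signal $g\in\{h,h^+\}$ and a discount $\gamma_h\in(0,1]$, the safety backup is
$$B_s(w)=(1-\gamma_h)g(s)+\gamma_h\max\{g(s),w\}.$$
It is nondecreasing and 1-Lipschitz in $w$. Yu et al. take $g=h$ and $\gamma_h=\gamma$.

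### 3.2. Definition of Lexicographic Policies

Call the MDP *episodic* if every policy, started in $\mathcal S_0$, reaches an absorbing state $\bot$ of zero reward within $T$ steps. We discard the states that cannot be reached from $\mathcal S_0$, since they affect neither the problem nor the algorithm. If $\mathcal S_0\cap\mathcal S_f\neq\emptyset$, then some safe trajectory reaches $\bot$, so $h(\bot)\le0$.

**Lemma 3.1** (Backward induction). *In a finite episodic MDP, every sequence of actions leads from every state to $\bot$ within $T$ steps.*

*Proof.* See Appendix B.1.

We may thus define or prove something at a state $s\ne\bot$ after doing so at all its successors.

**Definition 3.2** (Lexicographic policy). In a finite episodic MDP, take $g=h^+$ and $V^*(\bot)=W^*(\bot)=0$. For $s\neq\bot$, put
$$Q^*(s,a)=r(s,a)+\gamma V^*(f(s,a)),\qquad U^*(s,a)=B_s\big(W^*(f(s,a))\big)\ge0.$$
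Let $\mathcal A^*(s)$ be the set of actions that maximize $Q^*(s,\cdot)$ among the minimizers of $U^*(s,\cdot)$. Let $V^*(s)$ and $W^*(s)$ be the values of $Q^*$ and $U^*$ on this set. A policy is *lexicographic* if $\pi(s)\in\mathcal A^*(s)$ for all $s\ne\bot$.

Let $\bar\lambda$ be the largest of $0$ and the finitely many ratios
$$\frac{Q^*(s,a)-Q^*(s,a')}{U^*(s,a)-U^*(s,a')}\qquad\text{with }U^*(s,a)>U^*(s,a').$$
Then
$$\operatorname*{argmax}_a\,[Q^*(s,a)-\lambda U^*(s,a)]=\mathcal A^*(s)\qquad\text{for all }\lambda>\bar\lambda.\tag{1}$$

## 4. The RCRL Problem and Algorithm

### 4.1. Problem Statement

The problem posed by Yu et al. is
$$\begin{aligned}\max_\pi\quad&\mathbb E_{s\sim d_0}\big[V^\pi(s)\mathbf 1_{s\in\mathcal S_f}-V_h^\pi(s)\mathbf 1_{s\notin\mathcal S_f}\big]\\ \text{subject to}\quad&V_h^\pi(s)\le0\quad\text{for all }s\in\mathcal S_0\cap\mathcal S_f.\end{aligned}\tag{RCRL}$$
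Replacing $h$ by $h^+$ changes neither the objective nor the constraints.

**Definition 4.1** (Local optimum). A policy satisfying the constraints is *locally optimal* if no policy that satisfies them in some neighborhood has a larger objective.

Neighborhoods may be taken in the policy parameter, as in the original proof, or in the space of maps $\mathcal S\to\mathcal A$. Theorem 5.5 holds in both senses.

**Proposition 4.2** (Optimality of lexicographic policies). *Let the MDP be finite and episodic with $\mathcal S_0\cap\mathcal S_f\ne\emptyset$, and let $\pi^*$ be lexicographic.*

1. *From each $s\in\mathcal S_f$, the policy $\pi^*$ is safe and has the largest return among all policies safe from $s$.*
2. *For $s\notin\mathcal S_f$, we have $V_h^{\pi^*}(s)\le\gamma_h^{-T}\min_\pi V_h^\pi(s)$.*
3. *The policy $\pi^*$ is a global optimum of (RCRL) if $\mathcal S_0\subseteq\mathcal S_f$, or if*
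$$\gamma_h^Th(y)>h(x)\quad\text{whenever }0<h(x)<h(y).\tag{2}$$

*Proof.* See Appendix B.2.

Condition (2) holds for $\gamma_h=1$ and for all $\gamma_h$ close enough to $1$.

### 4.2. Actor-Critic with Statewise Multipliers

The algorithm maintains critics $Q(s,a;\omega)$ and $Q_h(s,a;\phi)$, a policy $\pi_\theta$ and a multiplier $\lambda_\xi$. The maps $\Gamma_\Theta$ and $\Gamma_\Xi$ are Euclidean projections onto compact convex sets. The domain of the parameter $\theta$ may be $\Theta$ or the whole ambient space, and is convex in either case.

**Algorithm 1** (Yu et al., 2022). In episode $k=0,1,\dots$, draw an initial state from $d_0$ and follow the policy for $T$ steps. At each transition $(s,a,s')$, put $a'=\pi_\theta(s')$ and update
$$\begin{aligned}
\omega&\leftarrow\omega+\beta_1(k)\big[r(s,a)+\gamma Q(s',a';\omega)-Q(s,a;\omega)\big]\nabla_\omega Q(s,a;\omega),\\
\phi&\leftarrow\phi+\beta_1(k)\big[B_s(Q_h(s',a';\phi))-Q_h(s,a;\phi)\big]\nabla_\phi Q_h(s,a;\phi),\\
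\theta&\leftarrow\Gamma_\Theta\big(\theta+\beta_2(k)\nabla_\theta\pi_\theta(s)^{\top}\nabla_a[Q(s,a;\omega)-\lambda_\xi(s)Q_h(s,a;\phi)]\big),\\
\xi&\leftarrow\Gamma_\Xi\big(\xi+\beta_3(k)\,Q_h(s,\pi_\theta(s);\phi)\nabla_\xi\lambda_\xi(s)\big).
\end{aligned}$$

The **tabular version** stores, for each $s\ne\bot$, vectors $\omega_k(s),\phi_k(s)\in\mathbb R^{\mathcal A}$, a probability vector $\theta_k(s)\in\Delta(\mathcal A)$ and a number $\lambda_k(s)\in[0,\lambda_{\max}]$. Its value estimates are
$$v_k(s)=\langle\theta_k(s),\omega_k(s)\rangle,\qquad w_k(s)=\langle\theta_k(s),\phi_k(s)\rangle,$$
with $v_k(\bot)=0$ and $w_k(\bot)=g(\bot)$. For each transition $(s,a,s')$ of episode $k$ with $s\neq\bot$, the four updates become (Appendix A)
$$\begin{aligned}
\omega_{k+1}(s,a)&=(1-\beta_1(k))\,\omega_k(s,a)+\beta_1(k)\,[r(s,a)+\gamma v_k(s')],\\
\phi_{k+1}(s,a)&=(1-\beta_1(k))\,\phi_k(s,a)+\beta_1(k)\,B_s(w_k(s')),\\
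\theta_{k+1}(s)&=\Gamma_{\Delta(\mathcal A)}\big(\theta_k(s)+\beta_2(k)[\omega_k(s)-\lambda_k(s)\phi_k(s)]\big),\\
\lambda_{k+1}(s)&=\Gamma_{[0,\lambda_{\max}]}\big(\lambda_k(s)+\beta_3(k)\,w_k(s)\big).
\end{aligned}\tag{3}$$
All other entries are unchanged. Actions may be drawn from $\theta_k(s)$ or from an exploring rule.

## 5. Convergence Analysis

The first four assumptions and the theorem after them are those of Yu et al., with the original numbering.

**Assumption 5.1** (Finite MDP). The sets $\mathcal S$ and $\mathcal A$ are finite, so $r$ and $h$ are bounded. The MDP is episodic.

Yu et al. bound a first-hitting time without naming its target. We read the target as the terminal state, as in Chow et al. (2017, Assumption 2). The proof of Theorem 5.5 does not use this clause.

**Assumption 5.2** (Feasibility). The set $\mathcal S_0\cap\mathcal S_f$ is nonempty, and some $\pi_\theta$ is safe from all its states.

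**Assumption 5.3** (Differentiability). The functions $Q$, $Q_h$, $\pi_\theta(s)$ and $\lambda_\xi(s)$ are continuously differentiable in their parameters. The parameter gradients of the last two are Lipschitz. The gradients $\nabla_aQ$ and $\nabla_aQ_h$ are Lipschitz in the action and in the critic parameter.

**Assumption 5.4** (Step sizes). The positive schedules satisfy $\sum_k\beta_i(k)=\infty$ and $\sum_k\beta_i(k)^2<\infty$ for $i=1,2,3$. Moreover, $\beta_3=o(\beta_2)$ and $\beta_2=o(\beta_1)$.

**Theorem 5.5** (Yu et al., 2022). *If Assumptions 5.1–5.4 hold, then with probability one the policies produced by Algorithm 1 converge to a local optimum of (RCRL).*

*Proof.* See Appendix B.3.

The proof shows that the policy sequence is constant. For the policy to move, its outputs must be allowed to leave the finite set $\mathcal A$. The tabular version does this by using $\Delta(\mathcal A)$. Section 6 shows that further hypotheses are then needed, and we use the following.

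**Assumption 5.6** (Tabular learning).

- (a) The signal is $g=h^+$, the initial safety critic satisfies $\phi_0\ge0$, and $\beta_1\le1$.
- (b) For some $\rho>0$, each pair $(s,a)$ with $s\ne\bot$ occurs in each episode with probability at least $\rho$, conditionally on the earlier episodes.
- (c) The multiplier cap satisfies $\lambda_{\max}>\bar\lambda$.

Part (b) holds if, at every step, the action is chosen uniformly with a fixed positive probability.

**Theorem 5.7** (Tabular convergence). *Let Assumptions 5.1, 5.4 and 5.6 hold, and let $\mathcal S_0\cap\mathcal S_f\neq\emptyset$. Almost surely, for each $s\ne\bot$, the iterates (3) converge to a probability vector $\theta_\infty(s)$ supported on $\mathcal A^*(s)$, and*
$$\|\theta_k(s)-\theta_\infty(s)\|_1=O\Big(\exp\Big(-\frac\rho2\sum_{j<k}\beta_1(j)\Big)\Big).$$
*The implied constant may depend on the sample path.*

*Proof.* See Appendix B.4.

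No nonterminal state repeats within an episode, so following $\theta_\infty$ amounts to drawing a lexicographic policy at random and following it. By Proposition 4.2, the limit is safe and optimal from every state of $\mathcal S_f$. It solves (RCRL) globally when $\mathcal S_0\subseteq\mathcal S_f$ or (2) holds.

**Remark 5.8** (Time scales). The only relation between the schedules used in the proof is $\beta_2=O(\beta_1)$. In particular, all three may be equal.

## 6. Counterexamples

We examine two questions:

- Does Theorem 5.5 survive if the finite action set is replaced by an interval?
- Does it survive if the actions stay finite but the policy may randomize?

Both answers are negative, even when the critics are exact throughout.

### 6.1. Continuous Actions: A Limit That Is Not Locally Optimal

Take states $s_0$ and $\bot$, initial state $s_0$, actions $\mathcal A=[-1,1]$ and $h\equiv-1$. At $s_0$, action $a$ earns $a^3$ and leads to $\bot$. Let $\pi_\theta\equiv\theta\in[-1,1]$ and $\lambda_\xi\equiv\xi\in[0,\lambda_{\max}]$. Use the critics
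$$Q(s_0,a;\omega)=a^3+\omega,\qquad Q(\bot,a;\omega)=0,\qquad Q_h\equiv\phi,$$
with $\omega_0=0$ and $\phi_0=-1$. Assumptions 5.1–5.3 hold, except that $\mathcal A$ is infinite.

**Proposition 6.1.** *Let Assumption 5.4 hold with $\beta_2<1/3$. From every $\theta_0\in[-1,0)$, Algorithm 1 converges to $\theta=0$, which is not locally optimal.*

*Proof.* See Appendix B.5.

The step of the original argument that does not extend is "Time scale 2". Its Lyapunov analysis covers only trajectories that start near a local optimum.

### 6.2. Randomized Actions: No Limit

Take states $s_0$, $u$ and $\bot$, initial state $s_0$, and actions $\{0,1\}$. At $s_0$, action $0$ earns $0$ and leads to $\bot$, while action $1$ earns $1$ and leads to $u$. At $u$, both actions earn $0$ and lead to $\bot$. Let
$$h(s_0)=h(\bot)=-1,\qquad h(u)=2/\gamma_h-1>0.$$
Thus action $0$ is strictly safe and action $1$ is unsafe.

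Run (3) with the original signal $g=h$, any $\gamma_h\in(0,1]$ and any rule for drawing actions. Start the critics at their exact values:
$$\omega_0(s_0)=(0,1),\quad\phi_0(s_0)=(-1,1),\quad\omega_0(u)=(0,0),\quad\phi_0(u)=(h(u),h(u)).$$
Let $p_k$ be the weight that $\theta_k(s_0)$ gives to action $1$.

**Proposition 6.2.** *Let Assumption 5.4 hold with $\beta_2/\beta_3$ nondecreasing, and let $\lambda_{\max}>1/2$. If $(p_0,\lambda_0(s_0))\ne(1/2,1/2)$, then $p_k$ does not converge.*

*Proof.* See Appendix B.6.

The schedules $(k+1)^{-0.6}$, $(k+1)^{-0.8}$ and $(k+1)^{-1}$ qualify. Here the step that does not extend is "Time scale 3". It needs the multiplier gradient at the actor's best response to be Lipschitz in the multiplier. In this example that gradient jumps from $1$ to $-1$ at $\lambda=1/2$. On the same MDP, Assumption 5.6 gives $p_k\to0$ by Theorem 5.7.

## 7. Concluding Remarks

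The RCRL convergence theorem holds as printed because its policy class has a single member. Its direct extensions to continuous and randomized actions are false. For tabular parameters, taking the positive part of the constraint leaves the problem unchanged and makes each multiplier monotone, and convergence can then be proved one state at a time.

Theorem 5.7 uses deterministic dynamics, bounded episodes and separate parameters for each state. It gives no guarantee for neural networks or for safety during training.

## A. Derivation of the Tabular Updates

Identify each action with a vertex of $\Delta(\mathcal A)$. For $s\ne\bot$ and $a\in\Delta(\mathcal A)$, set
$$Q(s,a;\omega)=\langle a,\omega(s)\rangle,\quad Q_h(s,a;\phi)=\langle a,\phi(s)\rangle,\quad\pi_\theta(s)=\theta(s),\quad\lambda_\xi(s)=\xi(s).$$
At $\bot$, fix the two critics at $0$ and $g(\bot)$. These functions satisfy Assumption 5.3.

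At a vertex $a$, the parameter gradient of each critic is the unit vector of the entry $(s,a)$. The action gradients are $\omega(s)$ and $\phi(s)$. The sets $\Theta$ and $\Xi$ are products of simplices and of intervals, so the projections act state by state. Substituting into Algorithm 1 gives (3).

By Lemma 3.1, the entries at $s$ and $s'$ have not been changed earlier in the episode. Hence every right-hand side in (3) carries the index $k$.

## B. Proofs

### B.1. Proof of Lemma 3.1

Suppose a simple cycle avoids $\bot$. Follow a shortest path from $\mathcal S_0$ to the cycle, and then go around it forever. This assigns one action to each state visited, so it is the trajectory of a policy that never reaches $\bot$, a contradiction.

Hence every path from $\mathcal S_0$ visits distinct states until it reaches $\bot$. It is therefore the trajectory of a policy, and reaches $\bot$ within $T$ steps. A path from any other state is a final segment of such a path. ∎

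### B.2. Proof of Proposition 4.2

For a policy $\pi$, define $W^\pi(\bot)=0$ and $W^\pi(s)=B_s(W^\pi(f(s,\pi(s))))$. Since $B_s$ is nondecreasing, backward induction gives $W^{\pi^*}=W^*\le W^\pi$. It also gives $V^{\pi^*}=V^*$. For $w\ge0$,
$$\max\{h^+(s),\gamma_hw\}\le B_s(w)\le\max\{h^+(s),w\}.$$
Applying these bounds along trajectories, and using $h(\bot)\le0$, we get for every $\pi$ and $s$
$$\gamma_h^T\,V_h^{\pi^*}(s)^+\le W^*(s)\le W^\pi(s)\le V_h^\pi(s)^+.\tag{4}$$
This proves part 2 and the safety claim in part 1.

Now let $\pi$ be safe from $s\ne\bot$, and put $a=\pi(s)$ and $s'=f(s,a)$. Then $\pi$ is safe from $s'$. Also $U^*(s,a)\le W^\pi(s)=0$, so $a$ minimizes $U^*(s,\cdot)$. By backward induction,
$$V^\pi(s)=r(s,a)+\gamma V^\pi(s')\le Q^*(s,a)\le V^*(s).$$
This completes part 1.

For $s\notin\mathcal S_f$, both $V_h^\pi(s)$ and $V_h^{\pi^*}(s)$ are positive values of $h$. Under (2), the inequality $V_h^\pi(s)<V_h^{\pi^*}(s)$ would contradict (4). So under either hypothesis of part 3, $\pi^*$ satisfies the constraints and optimizes the term of the objective at every initial state. ∎

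### B.3. Proof of Theorem 5.5

Fix a state $s$. The map $\theta\mapsto\pi_\theta(s)$ is continuous by Assumption 5.3, its domain is convex, and its values lie in $\mathcal A$, which is finite by Assumption 5.1. Its image is connected and finite, hence a single point. So all the $\pi_\theta$ equal one policy $\bar\pi$, and on every sample path the policy sequence is constant with limit $\bar\pi$. By Assumption 5.2, $\bar\pi$ satisfies the constraints of (RCRL). It is locally optimal in the parameter, because the objective does not depend on $\theta$. It is locally optimal among all maps $\mathcal S\to\mathcal A$, because these form a finite set, in which $\bar\pi$ is isolated. ∎

### B.4. Proof of Theorem 5.7

Put $\tau_k=\sum_{j<k}\beta_1(j)$ and $\varepsilon_k=e^{-\rho\tau_k/2}$, so that $\varepsilon_k\to0$. We prove the assertion about $\theta_k(s)$ by backward induction on $s$, together with
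$$v_k(s)=V^*(s)+O(\varepsilon_k),\qquad w_k(s)=W^*(s)+O(\varepsilon_k).\tag{5}$$
At $\bot$, (5) holds with no error. The proof has four steps:

1. Every state-action pair receives a fixed share of each step-size schedule.
2. The estimate (5) at the successors of $s$ makes the critics at $s$ accurate.
3. The multiplier at $s$ is monotone, which yields an optimal limit point of the actor.
4. The same monotonicity makes the actor converge to that point.

We need two facts about the projection. Write $\theta(M)=\sum_{a\in M}\theta(a)$.

**Lemma B.1** (Simplex projection). *Let $\theta\in\Delta(\mathcal A)$, $z\in\mathbb R^{\mathcal A}$, $\theta'=\Gamma_{\Delta(\mathcal A)}(\theta+z)$ and $\emptyset\ne M\subseteq\mathcal A$. Put $m=\min_{a\in M}z(a)$.*

*(i) If $\eta\ge0$ and $z(a)\le m-2\eta$ for all $a\notin M$, then $\theta'(M)\ge\min\{1,\theta(M)+\eta\}$.*

*(ii) If $\theta(M)=1$, then $\theta'(a)\le\theta(a)+z(a)-m$ for all $a\in M$.*

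*Proof.* The optimality conditions for the projection give a scalar $\nu$ such that $\theta'(a)=(\theta(a)+z(a)-\nu)^+$ for all $a$.

(i) If $\nu\le m-\eta$, every coordinate in $M$ gains at least $\eta$. Otherwise, every coordinate outside $M$ becomes zero or loses at least $\eta$.

(ii) We have $1\ge\theta'(M)\ge1+|M|(m-\nu)$, so $\nu\ge m$. The claim follows because $\theta(a)+z(a)-m\ge0$ on $M$. ∎

**Step 1** (Sampling). Let $I_k$ indicate that a given pair $(s,a)$ occurs in episode $k$, and let $\rho_k\ge\rho$ be its conditional expectation given the earlier episodes. The partial sums of $\sum_k\beta_i(k)(I_k-\rho_k)$ form a martingale whose second moments are at most $\sum_k\beta_i(k)^2<\infty$. A martingale bounded in $L^2$ converges almost surely (Williams, 1991, Chapter 12). So almost surely there is a finite $C$ such that
$$\sum_{j=n}^{k-1}\beta_i(j)I_j\ge\rho\sum_{j=n}^{k-1}\beta_i(j)-C\tag{6}$$
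for all $n\le k$, all $i$ and all pairs. Fix such a sample path. The rest of the proof is deterministic.

**Step 2** (Critics). Fix $s\ne\bot$ and assume (5) at its successors. Let $\delta_k$ be either $|\omega_k(s,a)-Q^*(s,a)|$ or $|\phi_k(s,a)-U^*(s,a)|$. Since $B_s$ is 1-Lipschitz, there is a constant $K$ with
$$\delta_{k+1}\le(1-\beta_1(k)I_k)\,\delta_k+K\beta_1(k)\varepsilon_k.$$
Unroll this recursion using $1-x\le e^{-x}$, (6) and $\tau_{j+1}\le\tau_j+1$:
$$\delta_k\le e^{C-\rho\tau_k}\Big(\delta_0+Ke^{\rho}\sum_{j<k}\beta_1(j)e^{\rho\tau_j/2}\Big).$$
The sum is at most $\int_0^{\tau_k}e^{\rho t/2}\,dt\le(2/\rho)e^{\rho\tau_k/2}$. Hence $\delta_k=O(\varepsilon_k)$.

**Step 3** (An optimal limit point). Drop $s$ from the notation. Let $(b_k,c_k)$ equal $(\beta_2(k),\beta_3(k))$ if episode $k$ visits $s$, and $(0,0)$ otherwise. By (6), $\sum b_k=\sum c_k=\infty$.

By Assumption 5.6(a), each update of $\phi$ is a convex combination of nonnegative numbers. Thus $w_k\ge0$, and $\lambda_k$ is nondecreasing with some limit $\lambda_\infty\le\lambda_{\max}$. By Step 2, the actor's direction $D_k=\omega_k-\lambda_k\phi_k$ tends to $Q^*-\lambda_\infty U^*$. Let $M$ be the set of maximizers of this limit.

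For some $\eta_0>0$ and all large $k$, Lemma B.1(i) applies with $z=b_kD_k$ and $\eta=\eta_0b_k$. Since $\sum b_k=\infty$, we get $\theta_k(M)=1$ for all large $k$.

We claim that $(\theta_k)$ has a limit point $\theta_\infty$ supported on $M\cap\mathcal A^*$.

- If $\lambda_\infty=\lambda_{\max}$, then $M=\mathcal A^*$ by (1), and any limit point will do.
- If $\lambda_\infty<\lambda_{\max}$, the multiplier is never clipped, so $\sum c_kw_k=\lambda_\infty-\lambda_0<\infty$. Hence $\liminf w_k=0$, and some limit point satisfies $\langle\theta_\infty,U^*\rangle=0$. Each action in its support has $U^*=0$, the least possible value. It also lies in $M$, so it maximizes $Q^*$ among the actions with $U^*=0$. It therefore belongs to $\mathcal A^*$.

**Step 4** (Convergence of the actor). Let $a$ lie in the support of $\theta_\infty$, and let $a'\in M$. Both maximize $Q^*-\lambda_\infty U^*$, so Step 2 gives
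$$D_k(a)-D_k(a')=(\lambda_\infty-\lambda_k)\big(U^*(a)-U^*(a')\big)+O(\varepsilon_k).$$
The product on the right is nonpositive, because $\lambda_k\le\lambda_\infty$ and $a$ minimizes $U^*$. By Lemma B.1(ii) and $b_k=O(\beta_1(k))$, there is a constant $K'$ such that, for all large $k$,
$$\theta_{k+1}(a)\le\theta_k(a)+K'\beta_1(k)\varepsilon_k.$$
Sum this from $k$ onward, and pass to the limit along a subsequence converging to $\theta_\infty$. Since
$$\sum_{j\ge k}\beta_1(j)\varepsilon_j\le e^{\rho/2}\int_{\tau_k}^\infty e^{-\rho t/2}\,dt=O(\varepsilon_k),$$
we obtain $(\theta_\infty(a)-\theta_k(a))^+=O(\varepsilon_k)$. Outside the support of $\theta_\infty$, this positive part is zero. Both vectors have total mass one, so
$$\|\theta_k-\theta_\infty\|_1=2\sum_a(\theta_\infty(a)-\theta_k(a))^+=O(\varepsilon_k).$$
Finally, $\langle\theta_\infty,Q^*\rangle=V^*(s)$ and $\langle\theta_\infty,U^*\rangle=W^*(s)$. Together with Step 2, this gives (5) at $s$ and completes the induction. ∎

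### B.5. Proof of Proposition 6.1

All temporal-difference errors vanish, so the critics never change, and $\nabla_aQ_h=0$. For $\theta_k\in[-1,0)$, the actor update is
$$\theta_{k+1}=\theta_k+3\beta_2(k)\theta_k^2\in[\theta_k,0).$$
The sequence therefore converges, and $\sum_k\beta_2(k)\theta_k^2<\infty$. Since $\sum_k\beta_2(k)=\infty$, the limit is $0$. Every policy is safe and the objective is $\theta^3$, which has no local maximum at $0$. ∎

### B.6. Proof of Proposition 6.2

Each critic entry equals its target whatever the policy, so the critics never change. Put $x_k=p_k-\frac12$, $y_k=\lambda_k(s_0)-\frac12$, $b_k=\beta_2(k)$ and $c_k=\beta_3(k)$. Every episode visits $s_0$, and (3) becomes
$$x_{k+1}=\Gamma_{[-1/2,\,1/2]}(x_k-b_ky_k),\qquad y_{k+1}=\Gamma_{[-1/2,\,\lambda_{\max}-1/2]}(y_k+2c_kx_k).$$

Let $\kappa_k=b_k/(2c_k)$, which is nondecreasing, and let $E_k=x_k^2+\kappa_ky_k^2$. If neither coordinate is clipped at step $k$, then
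$$E_{k+1}\ge(x_k-b_ky_k)^2+\kappa_k(y_k+2c_kx_k)^2=(1+2b_kc_k)E_k.$$
If one is clipped, then $E_{k+1}\ge\min\{1/4,\ \kappa_0/4,\ \kappa_0(\lambda_{\max}-1/2)^2\}$. Since $E_0>0$, there is $\eta>0$ with $E_k\ge\eta$ for all $k$.

Suppose that $x_k\to x$. If $x>0$, then $y_k$ eventually stays at its positive upper endpoint, which drives $x_k$ to $-1/2$. If $x<0$, then $y_k$ eventually stays at $-1/2$, which drives $x_k$ to $1/2$. Both are contradictions, so $x=0$.

For large $k$, the bound $E_k\ge\eta$ and the limit $b_kc_k\to0$ now give
$$|y_k|\ge\sqrt{\eta c_k/b_k}>c_k\ge|y_{k+1}-y_k|.$$
So $y_k$ eventually has constant sign. Since $x_k\to0$, it is eventually not clipped, and its convergence forces $\sum b_k|y_k|<\infty$. But for large $k$,
$$b_k|y_k|\ge\sqrt{\eta b_kc_k}\ge\sqrt\eta\,c_k,$$
and $\sum c_k=\infty$. This is a contradiction. ∎
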